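# Model selection for nonlinear contextual bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a contextual bandit algorithm can adapt to an unknown feature dimension $d_{m^\star}$ if the mean loss is a Lipschitz function, or link, of a bounded number of linear forms. This covers generalized linear models, single-index models and neural networks of fixed architecture. With i.i.d. subgaussian features, regret $T^{\alpha+o(1)}d_{m^\star}^{1-\alpha}$ is attainable for some $\alpha<1$ *if and only if* every admissible link is a monotone function of one linear form. We also find the optimal exponent in the main cases. It is $1/2$ for the logistic link, $(3-\sqrt3)/2\approx0.634$ for the clipped ReLU, and $2/3$ when each action has its own unknown monotone link. The upper bounds need no eigenvalue, margin or separation condition. They rest on a test that certifies a regressor as safe for eliminating actions, even when its square loss gap is as hard to estimate as the model is to learn.

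## 1 Introduction

A learner who does not know how many features matter must choose the number from data. In supervised learning the form of the model hardly affects this choice, since a hold-out set serves as well for a neural network as for a linear predictor. In a contextual bandit the choice also determines how much to explore. A large model needs more exploration than a small one can afford, so the learner must find out that the large model is needed before it has the data to fit it.

Foster, Krishnamurthy and Luo (2019) showed that this is possible for nested *linear* classes. They obtained regret $\tilde O(T^{2/3}d_{m^\star}^{1/3})$ by estimating the square loss gap between two classes at a rate sublinear in the dimension. They asked whether other classes admit such guarantees, and whether sublinear loss estimation is necessary. Marinov and Zimmert (2021) ruled out a guarantee for arbitrary classes, using policies that read independent random bits of the context. The standard nonlinear models lie between these two results. *For which of them can a bandit algorithm adapt to the number of relevant features?*

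We answer this question for index classes, in which the mean loss is $g(W\phi(x,a))$ for a link $g:\mathbb R^k\to[0,1]$. Model selection is possible exactly when each link is a monotone function of a single linear form. The table gives the best exponent in a bound of the form $T^{\alpha+o(1)}d_{m^\star}^{1-\alpha}$.

| Link | Example | Optimal $\alpha$ |
|---|---|---|
| Known, with slope at least $e^{-O(1+\lvert t\rvert)}$ | one logistic neuron | $1/2$ |
| Known, monotone, with a plateau | one clipped ReLU | $(3-\sqrt3)/2$ |
| Unknown and monotone, one per action | single-index models | $2/3$ |
| Not a monotone function of one linear form | average of two neurons | $1$ (impossible) |

For any single known link, regret $\tilde O(\sqrt{Td_{m^\star}})$ is attainable when the dimension is known. The second and fourth rows therefore measure the price of adaptation alone.

The upper bounds cannot come from a fast estimator of the square loss gap, because for the clipped ReLU we show that none exists. We test a weaker property: that the errors large enough to change a decision have small total mass. Monotonicity provides a *linear* witness whenever this property fails. For the lower bounds, the difficulty is that the learner chooses the contexts on which it explores. We show that, for Gaussian contexts, this choice gains only a factor $T^{o(1)}$.

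## 2 Preliminaries

There are $K$ actions, forming a set $\mathcal A$. In round $t$, a context $x_t$ and a loss vector $\ell_t\in[-2,2]^{\mathcal A}$ are drawn i.i.d. from an unknown distribution. The learner sees $x_t$, plays $a_t$ and observes $\ell_t(a_t)$. With $f^\star(x,a)=\mathbb E[\ell(a)\mid x]$, the regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(f^\star(x_t,a_t)-\min_a f^\star(x_t,a)\Big).$$

**Model selection for index classes.** The learner is given nested feature maps $\phi^m(x,a)\in\mathbb R^{d_m}$ with $d_1<d_2<\cdots$, and a family $\mathcal G$ of 1-Lipschitz links $g:\mathbb R^k\to[0,1]$. These define
$$\mathcal F_m=\big\{(x,a)\mapsto g_a\big(W_a\phi^m(x,a)\big)\ :\ g_a\in\mathcal G,\ W_a\in\mathbb R^{k\times d_m},\ \|W_a\|_F\le1\big\}.$$
For a neural network, $W_a$ is the first layer and $\mathcal G$ is the set of functions computed by the later layers. We assume that $f^\star$ lies in some $\mathcal F_m$, and let $m^\star$ be the least such index.

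Call $\alpha\in[1/2,1]$ *attainable* if, for each fixed $K$ and each fixed subgaussian parameter $\tau$ (defined below), some algorithm guarantees
$$\mathrm{Reg}\le T^{\alpha+o(1)}\,d_{m^\star}^{1-\alpha}$$
uniformly over feature maps and distributions. Let $\alpha(\mathcal G)$ be the infimum of the attainable exponents. The value $1$ means that no nontrivial bound of this form exists.

A link is a *monotone ridge* if $g(z)=\sigma(\langle e,z\rangle)$ for a unit vector $e$ and a nondecreasing $\sigma$. It has a *plateau* if, in addition, $\sigma$ is constant on a nondegenerate interval at a value above $\inf\sigma$. The clipped ReLU $\min\{\max\{t,0\},1\}$ has a plateau, as does every nonconstant monotone link with finitely many linear pieces.

**Related work.** The closest work is Foster et al. (2019), whose question is restated in Foster et al. (2020). Later positive results of the same form concern linear classes. Muthukumar and Krishnamurthy (2022) remove the eigenvalue condition when choosing between a multi-armed and a linear bandit, and Lee et al. (2023) improve the dependence on $K$. Krishnamurthy et al. (2021) report the oracle rate for linear classes under the assumptions of Foster et al. The first row of our table is close to the linear case, and we include it for contrast.

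For general classes, corralling gives regret $\tilde O(R+Td_{m^\star}/R)$ for a budget $R$ fixed in advance (Agarwal et al., 2017; Marinov and Zimmert, 2021). With $R=T^\alpha$, this is vacuous once $d_{m^\star}\ge T^\alpha$. Sharper guarantees involve the separation between classes (Ghosh et al., 2021). To our knowledge, no exponent $\alpha<1$ was known for the ReLU or for unknown links, and no impossibility result was known for a fixed link. Ma and Cai (2025) study minimax rates and adaptivity for single-index bandits with a given feature map. The lower bounds of Zhu and Nowak (2022) use many actions, while ours use two.

We borrow several ideas.

- The bilinear test statistic follows Dicker (2014), Kong and Valiant (2018) and Foster et al. (2019).
- The correlation between the residual of a monotone model and its index underlies the Isotron (Kalai and Sastry, 2009; Kakade et al., 2011).
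- Our test for unknown links is a form of multicalibration (Hébert-Johnson et al., 2018). Gollakota et al. (2023) use related conditions to learn single-index models.
- Elimination at geometric scales comes from Auer (2002), and exploration inversely proportional to the gap from Abe and Long (1999).
- The hard instances pair a safe action with a revealing one, as in Marinov and Zimmert (2021). They hide a direction behind a small first Hermite coefficient, as in the literature on weak recovery (Mondelli and Montanari, 2019).

**Technical preliminaries and assumptions.** The only assumption on the features is that, for a known $\tau\ge1$ and all $m$, $a$, unit vectors $e$ and $s>0$,
$$\Pr\big(|\langle e,\phi^m(x,a)\rangle|>s\big)\le2e^{-s^2/\tau^2}.$$
The symbols $\tilde O$ and $\lesssim$ hide factors polynomial in $\tau$ and $\log(KT)$. The letter $C$ denotes sufficiently large absolute constants, and $Z$ is a standard normal variable. We set $\alpha_\star=(3-\sqrt3)/2$.

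## 3 Model selection for index classes

Suppose that all links are monotone ridges. Then
$$f^\star(x,a)=\sigma_a\big(\langle\theta_a,\phi^{m^\star}(x,a)\rangle\big),$$
where $\|\theta_a\|\le1$ and $\sigma_a$ is nondecreasing and 1-Lipschitz. Algorithm 1 has three modes.

- In the *unknown* mode, the links are arbitrary and $\alpha=2/3$.
- In the *known* mode, all links equal a given $\sigma$ and $\alpha=\alpha_\star$.
- In the *steep* mode, the given $\sigma$ also has slope at least $\kappa>0$ on $[-B,B]$, with $B$ as defined below, and $\alpha=1/2$.

The algorithm maintains a set $A(x)$ of active actions for each context. A *batch for action $a$* consists of $n$ rounds in which it plays $a$ if $a\in A(x)$, and the first active action otherwise.

The algorithm also takes a pool of $T/2$ unlabeled contexts. To supply them, we restart it on epochs of lengths $1,2,4,\dots$ and use the contexts of the preceding epoch. This changes the regret bounds by at most a logarithmic factor.

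> **Algorithm 1** (Certified elimination)
>
> **Definitions.** Let $L=\lceil\log_2(4KT)\rceil$, $B=3+\tau\sqrt{\log(2T^3)}$, $\Lambda=CB^2L$ and $\varepsilon_m=(d_m/T)^{1-\alpha}$. Let $N=T^{1/3}$ in the unknown mode and $N=0$ otherwise.
>
> **Initialization.** Discard the classes with $d_m>T$. Set $A(x)=\mathcal A$. Split the pool into $L^2$ equal parts.
>
> For each *level* $\Delta=1,\frac12,\frac14,\dots$, until $T$ rounds have been played:
>
> 1. For $D=1,2,4,\dots$, run the following *trial*, until one passes.
>    - Set $R=T^\alpha D^{1-\alpha}$ and $n=\lceil R/\Delta\rceil$.
>    - For each $a$, fit $\hat f(\cdot,a)$ by least squares within each class on one batch, and select a class on a second batch (Appendix A.2).
>    - For each $a$, collect $CL$ fresh pairs of batches. Compute the statistic $\hat S_{a,m}$ of Section 3.1 for every $m$ with $\varepsilon_m\le\Delta$.
>    - Pass if $n\hat S_{a,m}\le3\Lambda(D+N)+108\sqrt{p_m}$ for all these $(a,m)$, where $p_m$ is the dimension of the test features.
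> 2. Set $A(x)\leftarrow\{a\in A(x):\hat f(x,a)\le\min_{a'\in A(x)}\hat f(x,a')+8\Delta\}$.

### 3.1 Key idea: Certifying a regressor without estimating its error

Fix a trial and an action $a$, and let $r=f^\star(x,a)-\hat f(x,a)$. Define
$$\mathcal E_a=\mathbb E\big[\mathbf 1\{a\in A(x)\}\,r^2\big],\qquad \mathcal M_a=\mathbb E\big[\mathbf 1\{a\in A(x)\}\,|r|\,\mathbf 1\{|r|\ge4\Delta\}\big].$$
The damage done by an elimination is controlled by $\mathcal M_a$, so this is the quantity we certify.

Let $\tilde\sigma$ agree with a link $\sigma$ on $[-B,B]$ and continue with slope one outside. For a prediction $v\in[0,1]$ and an accuracy $\varepsilon$, put $\bar v=\varepsilon\lfloor v/\varepsilon\rfloor$. Define $u=u(\bar v)$ and $\lambda=\lambda(\bar v)$ by
$$\tilde\sigma^{-1}\big([\bar v-2\varepsilon,\ \bar v+2\varepsilon]\big)=[u-\lambda,\ u+\lambda].$$
This interval consists of the index values compatible with the prediction. It is long where the link is flat.

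**Lemma 1.** *Let $0<\varepsilon\le\Delta\le1$ and $\gamma=\varepsilon\Delta/(3B)$. For $|t|\le B$, put $r=\sigma(t)-v$ and $w=\gamma\,\dfrac{t-u}{\lambda+\Delta}$. Then*
$$2rw-w^2\ \ge\ \gamma\big(|r|\,\mathbf 1\{|r|\ge4\Delta\}-7\varepsilon\big).$$

The left side is the decrease in squared error from adding $w$ to the prediction, and $w$ is affine in the index $t$. So if $\mathcal M_a$ is large, a linear correction improves $\hat f$.

To look for such a correction, take $\phi=\phi^m(x,a)$, $v=\hat f(x,a)$ and $\varepsilon=\varepsilon_m$, and define the test features
$$\psi=\begin{cases}\frac{\Delta}{\lambda+\Delta}\,(\phi,\ u)&\text{known mode},\\[2pt] e_{\bar v}\otimes(\phi,\ 2B)&\text{unknown mode},\\[2pt] (\phi,\ \tilde\sigma^{-1}(v))&\text{steep mode}.\end{cases}$$
Here $e_{\bar v}$ is the standard basis vector indexed by $\bar v$. We set $\psi=0$ if $a\notin A(x)$ or $\|\phi\|^2>d_mB^2$. The dimension is $p_m=d_m+1$, except in the unknown mode, where $p_m\le2(d_m+1)/\varepsilon_m$.

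Let $\hat\Sigma$ be the empirical second moment of $\psi$ on the part of the pool assigned to this trial. Put $V=\hat\Sigma+\nu I$ with $\nu=Cd_mB^2L^3/T$. For each pair of batches, form the batch means $\bar z,\bar z'$ of $\psi\cdot(\ell(a)-v)$. The statistic $\hat S_{a,m}$ is the median of $\bar z^\top V^{-1}\bar z'$ over the pairs.

### 3.2 Main result

**Theorem 1.** *For any family $\mathcal G$ of 1-Lipschitz links, $\alpha(\mathcal G)<1$ if and only if every $g\in\mathcal G$ is a monotone ridge. When this holds:*

1. *$\alpha(\mathcal G)\le2/3$, with equality for the family of all monotone ridges.*
2. *If $\mathcal G$ consists of one link, then $\alpha(\mathcal G)\le\alpha_\star$, with equality if the link has a plateau.*
3. *If $\mathcal G$ consists of one link with $\sigma'(t)\ge e^{-c(1+|t|)}$ almost everywhere for some $c$, then $\alpha(\mathcal G)=1/2$.*

The two main ingredients are the following bounds.

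**Theorem 2.** *Algorithm 1 guarantees*
$$\mathrm{Reg}\le\begin{cases}\tilde O\big(KT^{2/3}d_{m^\star}^{1/3}\big)&\text{in the unknown mode},\\ \tilde O\big(KT^{\alpha_\star}d_{m^\star}^{1-\alpha_\star}\big)&\text{in the known mode},\\ \tilde O\big(K\kappa^{-1}\sqrt{Td_{m^\star}}\big)&\text{in the steep mode}.\end{cases}$$

**Theorem 3.** *Let $K=2$ and fix $\eta\in(0,1/4)$. In each case below there are constants $\tau,c>0$ such that the following holds for all large $d$. For some feature maps with $d_1=2$ and $d_2=d+2$, every algorithm has regret at least $R_1$ on an instance with $m^\star=1$, or at least $R_2$ on an instance with $m^\star=2$.*

*(a) If $\mathcal G$ contains a link that is not a monotone ridge and $d\le T\le d^3$, then $R_1=cd^{1-\eta}$ and $R_2=cT$.*

*(b) If $\mathcal G$ contains a link with a plateau and $d^{9/4}\le T\le d^3$, then $R_1=cd^{3/2-\eta}$ and $R_2=cTd^{-1/2-2\eta}$.*

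We make three comments.

- The instances of Theorem 3 have a known Gaussian context distribution, and both actions share one link and one parameter. The action-averaged second moment of the features is a multiple of the identity. The eigenvalue condition of Foster et al. (2019) therefore does not help.
- The unknown mode attains the rate that Foster et al. proved for linear classes, in terms of $T$ and $d_{m^\star}$. It does so for a nonparametric family and without their eigenvalue condition.
- The results are statistical. The regression step searches a net of exponential size, and the dependence on $K$ and $\tau$ is not optimized.

**Is fast gap estimation necessary?** For two classes, define the square loss gap
$$\mathcal E=\inf_{f\in\mathcal F_1}\frac1K\sum_a\mathbb E\big(f(x,a)-f^\star(x,a)\big)^2.$$
For linear classes with ample unlabeled data, Foster et al. estimate it from $n$ uniformly explored rounds with error $\mathcal E/2+\tilde O(\sqrt d/n)$. Model selection does not require an estimator of this kind.

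**Corollary 4.** *Let $\mathcal G$ consist of one link with a plateau, and let $c>0$. For the feature maps of Theorem 3(b), no estimator has error at most $\mathcal E/2+O(d^{1-c}/n)$ with probability $2/3$ for all $n$, $d$ and $f^\star$, even if it sees $d^3$ contexts in total. Nevertheless, $\alpha(\mathcal G)<1$.*

### 3.3 Proof sketch

Consider a known link, write $d=d_{m^\star}$, and suppose that the trial with $D=1$ passes, so that $R=T^\alpha$. There are two bounds on $\mathcal M_a$.

Regression alone gives $\mathcal M_a\le\mathcal E_a/\Delta\lesssim d/R$. On the other hand, if $\mathcal M_a\gg\varepsilon$, Lemma 1 gives a linear correction that gains about $\varepsilon^2\Delta$. The test detects gains of $\sqrt d/n=\sqrt d\,\Delta/R$. The level $\Delta$ cancels, and the regret per round is about
$$\min\big\{d/R,\ d^{1/4}/\sqrt R\big\}.$$
The two terms meet at $d=R^{2/3}$, where the total regret is $TR^{-1/3}$. Requiring this to be at most $T^\alpha d^{1-\alpha}$ gives $2\alpha^2-6\alpha+3\le0$, that is, $\alpha\ge\alpha_\star$.

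The lower bound realizes this meeting point. A plateau lets the second action look constant except on a hidden halfspace of measure about $d^{-1/2}$, where it is much better than the first action. Detecting the halfspace takes about $d^{3/2}$ pulls, and missing it costs about $Td^{-1/2}$. A non-monotone link can instead hide a set of constant measure for almost $d$ pulls, because its first Hermite coefficient can be made to vanish.

## 4 Discussion

Among index classes, monotone single-index models are exactly those for which the dimension can be selected under bandit feedback. Several questions remain.

1. What is the exponent for a known link whose slope vanishes only at isolated points? Theorem 1 places it in $[1/2,\alpha_\star]$.
2. What is the exponent when all actions share one unknown link? Our lower bound of $2/3$ uses different links for the two actions, so here we know only the range $[\alpha_\star,2/3]$.
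3. Can the rates of Theorem 2 be attained in polynomial time? The test is efficient, but the regression step is not.

## A Preliminaries for main results

### A.1 Monotone ridges

**Lemma 2.** *A continuous $g:\mathbb R^k\to\mathbb R$ that is monotone along every line is a monotone ridge.*

**Proof.** Assume that $g$ is nonconstant. For $\inf g<c<\sup g$, the sets $\{g<c\}$ and $\{g\ge c\}$ are nonempty, convex and complementary, and the first is open. By separation, $\{g<c\}$ is an open halfspace. These halfspaces are nested, so they have the form $\{\langle e,z\rangle<t_c\}$ for a common unit vector $e$.

If $g(z)>g(z')$, choosing $c$ strictly between the two values gives $\langle e,z\rangle>\langle e,z'\rangle$. Hence $g$ is a nondecreasing function of $\langle e,z\rangle$. ∎

### A.2 Regression

In this subsection and the next we fix a completed trial, so $n\le T$, and condition on everything that precedes it. Put $d=d_{m^\star}$ and $\delta=(4KT)^{-4}$. We assume $d\le T$ and $T\ge2L^2$, since Theorem 2 is trivial otherwise.

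Let $\mathcal N_m$ consist of the functions $\sigma(\langle\theta,\phi^m(\cdot,a)\rangle)$, with $\theta$ in a $1/T$-net of the unit ball. In the known and steep modes, $\sigma$ is the given link. In the unknown mode, $\sigma$ ranges over a $T^{-1/3}$-net, in the supremum norm, of the 1-Lipschitz functions $[-B,B]\to[0,1]$, extended by constants. Then
$$\log|\mathcal N_m|\le d_m\log(3T)+O(BN).$$
The algorithm minimizes the square loss over each $\mathcal N_m$ on the first batch, and then over the resulting candidates on the second. It uses only the rounds with $a\in A(x)$.

**Lemma 3.** *With probability at least $1-2\delta$, we have $\mathcal E_a\le\Lambda(d+N)/n$.*

**Proof.** For a $[0,1]$-valued $f$, let $\mathcal E_a(f)$ denote the error of $f$ in place of $\hat f$. The variable
$$\mathbf 1\{a\in A(x)\}\big[(f-\ell(a))^2-(f^\star-\ell(a))^2\big]$$
is bounded by $6$, has mean $\mathcal E_a(f)$, and has second moment at most $36\,\mathcal E_a(f)$. By Bernstein's inequality and a union bound, least squares over a finite class $\mathcal N$ has error at most
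$$3\min_{f\in\mathcal N}\mathcal E_a(f)+O\big(\log(|\mathcal N|/\delta)/n\big)$$
with probability $1-\delta$.

Apply this to $\mathcal N_{m^\star}$, and then to the at most $T$ candidates. The true index leaves $[-B,B]$ with probability at most $T^{-3}$, so the best element of $\mathcal N_{m^\star}$ has error $O(\tau^2/T^2+N/T)$. The claim follows because $n\le T$. ∎

### A.3 The test statistic

Fix $(a,m)$ and condition also on $\hat f$. Let $\Sigma=\mathbb E[\psi\psi^\top]$ and $\mu=\mathbb E[r\psi]$, and define
$$S=\mu^\top(\Sigma+\nu I)^{-1}\mu=\max_b\Big\{\mathbb E\big[2r\langle b,\psi\rangle-\langle b,\psi\rangle^2\big]-\nu\|b\|^2\Big\}.\tag{1}$$
Since $2rw-w^2\le r^2$, and $\psi=0$ when $a\notin A(x)$, we have $S\le\mathcal E_a$.

**Lemma 4.** *With probability at least $1-2\delta$,*
$$\frac S4-\frac{108\sqrt{p_m}}n\ \le\ \hat S_{a,m}\ \le\ 3S+\frac{108\sqrt{p_m}}n.$$

**Proof.** We have $\tilde\sigma^{-1}([-2,3])\subseteq[-B-3,B+3]\subseteq[-2B,2B]$, so $\|\psi\|^2\le5d_mB^2$ in every mode.

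The matrix $(\Sigma+\nu I)^{-1/2}\psi\psi^\top(\Sigma+\nu I)^{-1/2}$ has mean at most $I$. Its norm, and hence its matrix variance, is at most $5d_mB^2/\nu$. Each part of the pool contains at least $T/(4L^2)$ contexts. By the matrix Bernstein inequality (Tropp, 2012) and the choice of $\nu$, with probability $1-\delta$,
$$\tfrac12(\Sigma+\nu I)\preceq V\preceq2(\Sigma+\nu I).$$
On this event, $S'=\mu^\top V^{-1}\mu$ lies in $[S/2,2S]$.

Since $|\ell(a)-v|\le3$, the vectors $V^{-1/2}\bar z$ and $V^{-1/2}\bar z'$ have covariance at most $(18/n)I$. They are independent, with mean $V^{-1/2}\mu$. Their inner product therefore has mean $S'$ and variance at most $324p_m/n^2+36S'/n$. By Chebyshev's inequality, with probability $3/4$ its deviation is at most
$$36\sqrt{p_m}/n+12\sqrt{S'/n}\ \le\ S'/2+108\sqrt{p_m}/n.$$
The median of $CL$ independent copies obeys the same bound with probability $1-\delta$. ∎

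## B Proofs of the upper bounds

### B.1 Proof of Lemma 1

As noted above, $|u|\le2B$. Hence $|w|\le3B\gamma/\Delta=\varepsilon$.

If $|t-u|\le\lambda$, then $|r|\le3\varepsilon<4\Delta$ and $|w|\le\gamma$. Thus $2rw-w^2\ge-7\varepsilon\gamma$.

If $|t-u|>\lambda$, then $\sigma(t)-\bar v$ has the sign of $w$ and magnitude above $2\varepsilon$. So $r$ has the sign of $w$, and $|r|>\varepsilon\ge|w|$. This gives $2rw-w^2\ge|r||w|\ge0$.

If in addition $|r|\ge4\Delta$, then $|\sigma(t)-\bar v|\ge2\varepsilon+\Delta$. Since $\tilde\sigma$ is 1-Lipschitz, $|t-u|\ge\lambda+\Delta$, and therefore $|w|\ge\gamma$. ∎

### B.2 Proof of Theorem 2

Write $\varepsilon=\varepsilon_{m^\star}$ and $p=p_{m^\star}$. A completed trial has $\Delta\ge1/T$ and $D\le T$, so there are at most $L^2$ of them. With probability at least $1-1/T$, Lemmas 3 and 4 hold for all completed trials, actions and classes. We work on this event. Its complement adds at most $1$ to the regret.

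**Trials stop in time.** If $D\ge d$, then Lemmas 3 and 4, together with $S\le\mathcal E_a$, show that the trial passes. So every trial has $D\le2d$ and $R\le2T\varepsilon$. Level $\Delta$ therefore lasts $\tilde O(KT\varepsilon/\Delta)$ rounds.

**What a passed trial certifies.** We claim that if a trial passes at a level $\Delta\ge\varepsilon$, then
$$\mathcal M_a\lesssim\varepsilon\quad\text{for every }a,\tag{2}$$
with an extra factor $1/\kappa$ in the steep mode. Lemmas 3 and 4 and the passing rule give, for $m=m^\star$,
$$\mathcal M_a\le\frac{\mathcal E_a}{4\Delta}\lesssim\frac{d+N}R,\qquad S\lesssim\frac{(D+N+\sqrt p)\,\Delta}R.\tag{3}$$

*Known and unknown modes.* We choose a vector $b$ in (1). In the known mode, take $b=\frac{\varepsilon}{3B}(\theta_a,-1)$, so that $\|b\|^2\le\varepsilon^2$. In the unknown mode, let the block of $b$ indexed by $\bar v$ be
$$\frac{\gamma}{\lambda(\bar v)+\Delta}\Big(\theta_a,\ -\frac{u(\bar v)}{2B}\Big),$$
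with $u$ and $\lambda$ computed from the true link $\sigma_a$. There are at most $2/\varepsilon$ blocks, so $\|b\|^2\le\varepsilon$.

In both cases, wherever $\psi\ne0$, the value $\langle b,\psi\rangle$ is the $w$ of Lemma 1 at $t=\langle\theta_a,\phi\rangle$. Two events fall outside that lemma.

- The event $|t|>B$ has probability at most $T^{-3}$, and on it the integrand in (1) has magnitude $\tilde O(T)$.
- The event $\|\phi\|^2>dB^2$ has probability at most $T^{-2}$, by a union bound over coordinates, and on it the integrand vanishes.

Hence
$$\gamma(\mathcal M_a-7\varepsilon)\le S+\nu\|b\|^2+\tilde O(T^{-2}).$$
We have $\nu\lesssim d/T\le\varepsilon^2$ and $\varepsilon\ge T^{-1/2}$, so the last two terms are $\tilde O(\varepsilon^3)$. Dividing by $\gamma$ and using $\Delta\ge\varepsilon$ gives
$$\mathcal M_a\lesssim\varepsilon+\frac{D+N+\sqrt p}{R\varepsilon}.\tag{4}$$

Note that $N\le R\varepsilon$, since in the unknown mode $R\ge T^{2/3}$ and $\varepsilon\ge T^{-1/3}$. So if $d\le R\varepsilon$, then (2) follows from (3).

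Suppose instead that $d>R\varepsilon$. Put $\beta=\alpha/(1-\alpha)$, so that $\beta^2=3$ in the known mode and $\beta^2=4$ in the unknown mode. The definitions give
$$d=T\varepsilon^{1+\beta},\qquad D/R=(R/T)^\beta,\qquad T\le R^{1+1/\beta}.$$
Thus $d>R\varepsilon$ means $R/T<\varepsilon^\beta$, and it follows that
$$\frac1R\le\frac DR<\varepsilon^{\beta^2},\qquad \frac d{R^2}\le\varepsilon^{1+\beta}R^{-(1-1/\beta)}\le\varepsilon^{1+\beta^2}.$$

- In the known mode, this gives $D\le R\varepsilon^3$ and $\sqrt p\lesssim\sqrt d\le R\varepsilon^2$.
- In the unknown mode, it gives $D\le R\varepsilon^4$, $\sqrt p\lesssim\sqrt{d/\varepsilon}\le R\varepsilon^2$ and $N\le\sqrt R\le R\varepsilon^2$.

In both cases (4) implies (2).

*Steep mode.* Take $b=\kappa(\theta_a,-1)$. For $|t|\le B$, the value $w=\kappa(t-\tilde\sigma^{-1}(v))$ has the sign of $r$, and $\kappa|r|\le|w|\le|r|$. So $2rw-w^2\ge\kappa r^2$. Treating the two exceptional events as before gives $\kappa\mathcal E_a\lesssim S+d/T$. Since $R=\sqrt{TD}$, $D\le2d$ and $\Delta\ge\varepsilon=\sqrt{d/T}$,
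$$\kappa\mathcal M_a\lesssim\frac{D+\sqrt d}{\sqrt{TD}}+\frac d{T\Delta}\lesssim\varepsilon.$$

**Final bound.** We omit the factor $1/\kappa$ of the steep mode. Define
$$\mathrm{lo}(A)=\mathbb E\min_{a\in A(x)}f^\star(x,a),\qquad \mathrm{hi}(A)=\mathbb E\max_{a\in A(x)}f^\star(x,a).$$
Consider the elimination $A\to A'$ at a level $\Delta\ge\varepsilon$. Let
$$z(x)=\max_{a\in A(x)}|r(x,a)|\,\mathbf 1\{|r(x,a)|\ge4\Delta\}.$$
By (2), $\mathbb E z\lesssim K\varepsilon$.

If $z(x)=0$, the best action in $A(x)$ survives, and every survivor is within $16\Delta$ of it. If $z(x)>0$, every survivor is within $8\Delta+2z(x)\le4z(x)$ of it. Therefore
$$\mathrm{lo}(A')\le\mathrm{lo}(A)+4\,\mathbb Ez,\qquad \mathrm{hi}(A')\le\mathrm{lo}(A)+16\Delta+4\,\mathbb Ez.$$

Given the past, the expected regret of a round is at most $\mathrm{hi}(A)-\mathrm{lo}(\mathcal A)$. By induction over at most $L$ levels, this is at most $32\Delta+\tilde O(K\varepsilon)$ at each level $\Delta\ge\varepsilon/2$. Active sets only shrink, so it is $\tilde O(K\varepsilon)$ at all later levels. Level $\Delta$ lasts $\tilde O(KT\varepsilon/\Delta)$ rounds, so the total regret is $\tilde O(KT\varepsilon)=\tilde O(KT^\alpha d^{1-\alpha})$. ∎

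## C Proofs of the lower bounds

### C.1 Choosing contexts does not help

Let the contexts be $x\sim N(0,I_d)$, and let all losses take values in $\{-2,2\}$. Action 1 has a constant mean $\mu_1$. Under $P_0$, action 2 has a constant mean $\mu_0\in[0,1]$. Under $P_v$, for a unit vector $v$, it has mean $\mu_0+h(\langle v,x\rangle)\in[0,1]$. We write $dv$ for the uniform probability measure on the sphere, and $\bar P=\int P_v\,dv$.

**Lemma 5.** *Fix $\eta\in(0,1)$ and let $d\le T\le d^3$. Suppose that $\mathbb Eh(Z)=0$ and $\mathbb Eh(Z)^2\le\zeta$, where $\zeta\in[1/d,1]$. Suppose also that*
$$n\,\big(\mathbb E[Zh(Z)]\big)^2\le d^{1/2-\eta},\qquad n\zeta\le d^{1-\eta}.$$
*Then, for every algorithm that plays action 2 at most $n$ times, $\mathrm{TV}(P_0,\bar P)=o(1)$ as $d\to\infty$. The convergence is uniform in everything except $\eta$.*

**Proof.** *Notation.* Let $\mathcal H_j$ be the history through the $j$th pull of action 2, or through the end of the game if there is no such pull. Let $x_j$ and $\ell_j$ be the context and loss of that pull. The likelihood ratio $dP_v/dP_0$ on $\mathcal H_j$ is
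$$Y_j(v)=\prod_{i\le j}\big(1+\xi_ih(\langle v,x_i\rangle)\big),\qquad \xi_i=\frac{\ell_i}{4+\ell_i\mu_0}.$$
Terms for pulls that never occur are omitted throughout. Under $P_0$, given the past and $x_i$, we have $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2=1/(4-\mu_0^2)\le1/3$.

Put $\rho=\langle v,v'\rangle$. For independent uniform $v,v'$, the variable $\rho$ is symmetric and its even moments are at most those of $N(0,1/d)$. Hence
$$\mathbb Ee^{s\rho}\le e^{s^2/(2d)}\quad(s\in\mathbb R),\qquad \mathbb Ee^{s\rho^2}\le(1-2s/d)^{-1/2}\quad(0\le s<d/2).\tag{5}$$
Set $q=\lceil100/\eta\rceil$, $\rho_0=d^{-\eta/8}$ and $H=d^{1-\eta/2}$. Then $\rho_0^{q-2}\le d^{-12}$, and
$$\omega:=e^{2H}\Pr(|\rho|>\rho_0)^{1/2}\le2\exp\big(2d^{1-\eta/2}-d^{1-\eta/4}/4\big)$$
decays faster than every power of $d$. Define the truncated ratio and its mass by
$$\tilde Y_j(v)=Y_j(v)\,\mathbf 1\big\{Y_i(v)\le e^H\text{ for all }i\le j\big\},\qquad y_j=\int\tilde Y_j(v)\,dv.$$

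*Step 1: a maximal inequality.* Let $F$ be an $\mathcal H_j$-measurable, square-integrable function from Gaussian space to a Hilbert space. Split its Hermite expansion by degree as $F_{<q}+F_{\ge q}$.

Gaussian hypercontractivity states that $\|Q\|_{2q}^2\le(2q-1)^{\deg Q}\|Q\|_2^2$ for every real polynomial $Q$ (Janson, 1997, Chapter 5). By Minkowski's inequality over coordinates, the same holds for Hilbert-valued polynomials.

Given $\mathcal H_j$, the context $x_{j+1}$ is one of at most $T$ fresh Gaussian vectors. Bound the maximum of $\|F_{<q}\|^2$ over these vectors through its $q$th moment, and the maximum of $\|F_{\ge q}\|^2$ by the sum. This gives
$$\mathbb E_0\big[\|F(x_{j+1})\|^2\mid\mathcal H_j\big]\le\Gamma\,\|F_{<q}\|_2^2+2T\,\|F_{\ge q}\|_2^2,\tag{6}$$
where $\Gamma=2(2q)^qT^{1/q}=O(d^{3\eta/100})$.

We also use the identity $\mathbb E[\mathrm{He}_l(\langle v,x\rangle)\,\mathrm{He}_{l'}(\langle v',x\rangle)]=\rho^l\,\mathbf 1\{l=l'\}$ for the normalized Hermite polynomials.

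*Step 2: truncation is rare.* Apply (6) to $F(x)=\int\tilde Y_j(v)\,h(\langle v,x\rangle)^2\,dv$. Since $h^2\le1$, Hölder's inequality bounds each Hermite coefficient of $h^2$ of degree below $q$ by $O(\zeta^{1-1/q})$. Thus
$$\|F_{<q}\|_2=O(\zeta^{1-1/q})\,y_j,\qquad \|F_{\ge q}\|_2^2\le\iint\tilde Y_j(v)\tilde Y_j(v')|\rho|^q\le d^{-12}y_j^2+\omega.$$
Using $\mathbb E_0y_j\le1$ and $\zeta\ge1/d$, we obtain $\mathbb E_0F(x_{j+1})\le\zeta d^{\eta/8}$ for large $d$.

Now draw $v$ uniformly and run the game under $P_v$. Let $J$ be the first $j$ with $Y_j(v)>e^H$, and put $U=\sum_{i\le\min(J,n)}h(\langle v,x_i\rangle)^2$. Changing measure term by term and applying the last bound gives
$$\mathbb EU\le n\zeta d^{\eta/8}\le d^{1-7\eta/8}=o(H).$$

Under $P_v$, the factor $1+\xi_ih(\langle v,x_i\rangle)$ has conditional mean at most $1+h(\langle v,x_i\rangle)^2$. So $Y_j(v)\exp\big(-\sum_{i\le j}h(\langle v,x_i\rangle)^2\big)$ is a nonnegative supermartingale. By Ville's and Markov's inequalities,
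$$\Pr(J\le n)\le\Pr(U>H/2)+e^{-H/2}=o(1).$$
Since $\mathbb E_0y_n=\Pr(J>n)$, we conclude that $\mathbb E_0y_n=1-o(1)$.

*Step 3: the second moment.* Let $c_l$ be the Hermite coefficients of $h$, so that $c_0=0$, $c_1=\mathbb E[Zh(Z)]$ and $\sum_lc_l^2\le\zeta$. Define
$$\Psi_j(\rho)=\exp\big((n-j)\,\Gamma\,(c_1^2\rho+2\zeta\rho^2)\big),\qquad \Phi_j=\iint\tilde Y_j(v)\tilde Y_j(v')\Psi_j(\rho).$$
By hypothesis, $n\Gamma c_1^2=o(\sqrt d)$ and $n\Gamma\zeta=o(d)$. So (5) and Cauchy–Schwarz give $\mathbb E\Psi_j(\rho)^2\le1+o(1)$ for all $j\le n$.

The kernel $\Psi_{j+1}$ is pointwise positive. It is also positive semidefinite, being a power series in $\rho$ with nonnegative coefficients. Write it as $\langle\varphi(v),\varphi(v')\rangle$, and put
$$F(x)=\int\tilde Y_j(v)\,h(\langle v,x\rangle)\,\varphi(v)\,dv.$$
The degree-$l$ part of $F$ has squared norm $\iint\tilde Y_j(v)\tilde Y_j(v')\Psi_{j+1}(\rho)\,c_l^2\rho^l$.

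We have $0\le\tilde Y_{j+1}(v)\le\tilde Y_j(v)\big(1+\xi_{j+1}h(\langle v,x_{j+1}\rangle)\big)$. Averaging over $\xi_{j+1}$ and then applying (6) gives
$$\begin{aligned}\mathbb E_0[\Phi_{j+1}\mid\mathcal H_j]&\le\iint\tilde Y_j(v)\tilde Y_j(v')\Psi_{j+1}(\rho)+\mathbb E_0\big[\|F(x_{j+1})\|^2\mid\mathcal H_j\big]\\&\le\iint\tilde Y_j(v)\tilde Y_j(v')\Psi_{j+1}(\rho)\,\big(1+\Gamma c_1^2\rho+\Gamma\zeta\rho^2+2T\zeta|\rho|^q\big).\end{aligned}$$
For $|\rho|\le\rho_0$ we have $2T|\rho|^{q-2}\le\Gamma$. The last factor is therefore at most
$$\exp\big(\Gamma(c_1^2\rho+2\zeta\rho^2)\big)+2T\,\mathbf 1\{|\rho|>\rho_0\}.$$
Using $\tilde Y_j\le e^H$ and Cauchy–Schwarz on the second term, we get $\mathbb E_0[\Phi_{j+1}\mid\mathcal H_j]\le\Phi_j+4T\omega$. Since $n\le d^2$,
$$\mathbb E_0y_n^2=\mathbb E_0\Phi_n\le\mathbb E\Psi_0(\rho)+4nT\omega\le1+o(1).$$

Steps 2 and 3 give $\mathbb E_0|y_n-1|=o(1)$. Finally, $d\bar P/dP_0\ge y_n$, so $\mathrm{TV}(P_0,\bar P)\le\mathbb E_0(1-y_n)_+=o(1)$. ∎

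### C.2 Proof of Theorem 3

**From testing to regret.** Suppose that Lemma 5 applies with $n\to\infty$, and that for some $\Delta,\pi>0$,
$$\mu_1\le\mu_0-\Delta,\qquad \Pr\big(\mu_0+h(Z)\le\mu_1-\Delta\big)\ge\pi,\qquad T\pi\ge4n.\tag{7}$$
We claim that every algorithm has regret at least $\Delta n/2$ under $P_0$, or at least $\Delta T\pi/10$ under some $P_v$.

If the first alternative fails, then under $P_0$ the algorithm plays action 2 fewer than $n$ times with probability at least $1/2$. This event is unchanged if we forbid action 2 after its $n$th pull. By Lemma 5, it has probability at least $1/2-o(1)$ under $\bar P$.

Under each $P_v$, with probability $1-o(1)$, action 2 is better by at least $\Delta$ in at least $T\pi/2$ rounds. When both events occur, the algorithm misses at least $T\pi/4$ of these rounds. This proves the claim.

**The feature maps.** Let $\phi^1(x,a)=\tau_0e_a\in\mathbb R^2$ and $\phi^2(x,a)=\tau_0\,(e_a,\ \mathbf 1\{a=2\}\,x)$. They are subgaussian with $\tau=O(\tau_0)$, and their action-averaged second moments equal $\tau_0^2I/2$.

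In both cases below, $\sigma(t)=g(z_0+te)$ is the restriction of a link $g\in\mathcal G$ to a line, and
$$\mu_0=\sigma(b_0),\qquad\mu_1=\sigma(b_1),\qquad\mu_0+h(z)=\sigma(b+sz),$$
with $b_0,b_1,b,s$ bounded independently of $d$. Then $P_0$ is realized in $\mathcal F_1$, and $P_v$ in $\mathcal F_2$, by the respective matrices
$$\tau_0^{-1}\big[\,z_0+b_1e,\ \ z_0+b_0e\,\big]\qquad\text{and}\qquad\tau_0^{-1}\big[\,z_0+b_1e,\ \ z_0+be,\ \ sev^\top\big].$$
For a large enough constant $\tau_0$, both have Frobenius norm at most $1$.

**Part (a).** By Lemma 2, we may choose the line so that $\sigma$ is not monotone. The smooth function $b\mapsto\mathbb E\sigma(b+sZ)$ converges uniformly to $\sigma$ as $s\to0$. For some $s>0$ it is therefore not monotone, and so has a critical point $b$. Its derivative there is $\mathbb E[Z\sigma(b+sZ)]/s=0$.

Put $\mu_0=\mathbb E\sigma(b+sZ)$ and $h(z)=\sigma(b+sz)-\mu_0$. This $h$ is continuous, nonconstant and centered, so $\Delta=-\frac13\inf h$ is positive. Let $\mu_1=\mu_0-\Delta$. Both $\mu_0$ and $\mu_1$ lie in the range of $\sigma$, and $\pi=\Pr(h(Z)\le-2\Delta)$ is a positive constant.

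Lemma 5 applies with $\zeta=1$ and $n=\lfloor d^{1-\eta}\rfloor$, and (7) holds for large $d$. This proves (a).

**Part (b).** Let $\sigma=\sigma_0>\inf\sigma$ on $[t_0,t_0+2\lambda]$, where $\lambda>0$ and $t_0$ is the smallest point with this value. Put $\vartheta=\sqrt{\log d}$ and
$$h_0(z)=\sigma\big(t_0+\lambda(1-z/\vartheta)\big)-\sigma_0,\qquad h=h_0-\mathbb Eh_0(Z),\qquad\mu_0=\sigma_0+\mathbb Eh_0(Z).$$
The function $h_0$ vanishes on $[-\vartheta,\vartheta]$ and is bounded by $1$. Both $\Pr(|Z|>\vartheta)$ and $\mathbb E[|Z|\mathbf 1\{|Z|>\vartheta\}]$ are at most $e^{-\vartheta^2/2}=d^{-1/2}$. Hence
$$|\mu_0-\sigma_0|\le d^{-1/2},\qquad\mathbb Eh(Z)^2\le d^{-1/2},\qquad|\mathbb E[Zh(Z)]|\le d^{-1/2}.$$
Lemma 5 applies with $\zeta=d^{-1/2}$ and $n=\lfloor d^{3/2-\eta}\rfloor$.

Let $3\Delta=\sigma_0-\sigma(t_0-\eta\lambda)$, which is a positive constant, and let $\mu_1=\sigma_0-2\Delta$. For large $d$ we have $\mu_1\le\mu_0-\Delta$. If $z\ge(1+\eta)\vartheta$, then $\mu_0+h(z)\le\sigma_0-3\Delta=\mu_1-\Delta$. This event has probability $d^{-(1+\eta)^2/2-o(1)}$, so we may take $\pi=d^{-1/2-2\eta}$. Since $T\ge d^{9/4}$ and $\eta<1/4$, we also have $T\pi\ge4n$ for large $d$. So (7) holds.

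It remains to bound $b_0$ and $b_1$. We can take $b_1\in[t_0-\eta\lambda,t_0]$. If $\mu_0\le\sigma_0$, then for large $d$ we can take $b_0$ in the same interval. Otherwise $\sigma(t_1)>\sigma_0$ for some fixed $t_1$, and for large $d$ we can take $b_0\in[t_0,t_1]$. This proves (b). ∎

### C.3 Proofs for remaining results

**Proof of Theorem 1.** The upper bounds follow from Theorem 2. For item 3, note that $\kappa\ge e^{-c(1+B)}=T^{-o(1)}$.

*Necessity of monotonicity.* Suppose that some link is not a monotone ridge, and that $\alpha<1$ is attainable. Take $d=\lceil T^{(1+\alpha)/2}\rceil$, and take $\eta$ so small that $(1-\eta)(1+\alpha)/2>\alpha$. The guarantees for the two classes are $T^{\alpha+o(1)}=o(d^{1-\eta})$ and $T^{1-(1-\alpha)^2/2+o(1)}=o(T)$. This contradicts Theorem 3(a).

*Plateaus.* Take $d=\lceil T^{2\alpha_\star/3}\rceil$, so that $d^{9/4}\le T\le d^3$ for large $T$. The identity $2\alpha_\star^2-6\alpha_\star+3=0$ gives
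$$d^{3/2}\asymp T^{\alpha_\star},\qquad Td^{-1/2}\asymp T^{\alpha_\star}d^{1-\alpha_\star}.$$
Any attainable $\alpha<\alpha_\star$ would improve both quantities by a fixed power of $T$. For small $\eta$, this contradicts Theorem 3(b).

*Unknown links.* We adapt the standard construction for Lipschitz bandits (Rigollet and Zeevi, 2010). Let $d_{m^\star}=1$ and $\phi(x,a)=x$, with $x$ uniform on $[0,1]$. Divide $[0,1]$ into $J=\lceil T^{1/3}\rceil$ equal intervals, and let $h_i$ be the tent function with slopes $\pm1/2$ on the $i$th interval. For uniform random signs $s_i$, put
$$\sigma_1(t)=\tfrac14+\tfrac t2,\qquad\sigma_2=\sigma_1+\sum_is_ih_i,$$
extended by constants outside $[0,1]$. Both links are nondecreasing, 1-Lipschitz and $[0,1]$-valued. Let the losses take values in $\{-2,2\}$.

Flipping $s_i$ changes the mean loss by at most $1/(2J)$, and only on the $i$th interval. The divergence between the two laws of the history is therefore at most $(T/J)/(12J^2)\le1/12$. By Pinsker's inequality, their total variation distance is below $1/4$. So, in each round and for almost every context, the algorithm plays the worse action with probability at least $3/8$, on average over the signs. The mean gap is $1/(8J)$, so some choice of signs gives regret $\Omega(T^{2/3})$. ∎

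**Proof of Corollary 4.** Use the instances of Theorem 3(b), with $T=d^3$, $\eta<\min\{c/3,1/4\}$ and $n=\lfloor d^{3/2-\eta}\rfloor$. Under $P_0$ the gap is zero. Functions in $\mathcal F_1$ do not depend on $x$, so under $P_v$,
$$\mathcal E\ge\tfrac12\mathbb Eh(Z)^2\ge2\Delta^2\pi=\Omega(d^{1-3\eta}/n).$$
For large $d$, an estimator with the stated error would distinguish $P_0$ from $\bar P$ with probability $2/3$, using at most $n$ pulls of action 2. This contradicts Lemma 5. The last assertion follows from Theorem 1. ∎
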